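# A Short Convergence Proof for the Binning Approach to Data-Consistent Inversion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short convergence proof for the binning method of Bergstrom, Butler, and Wildey for data-consistent inversion. Their main theorem has two parts. The first, weak convergence in the data space, follows from one comparison in the quadratic program and one integration by parts. The second, convergence on events in the parameter space, is false as stated, and we give a counterexample. For shrinking bins, we prove it for every event provided that the bin weights are uniformly integrable. This condition is necessary whenever the contours of the model can be split in two. For observed densities, it holds automatically for regular grids on a box and for Voronoi bins on an interval.

## 1. Introduction

When the inputs of a model vary from trial to trial, the natural unknown in an inverse problem is their distribution. Data-consistent inversion (DCI) selects one such distribution, $P_{\rm update}$, by re-weighting an initial measure $P_{\rm init}$ so that its image under the model $Q$ is the observed measure $P_{\rm obs}$. Bergstrom, Butler, and Wildey [2] approximate $P_{\rm update}$ without estimating densities. They divide the data space into $p$ bins, weight the bins by a quadratic program (QP), draw $n$ initial samples, and share each weight among the samples in its bin. Their main result [2, Theorem 4.7] makes two claims about the resulting measure $P^{n,p}_{\rm init}$ as $n,p\to\infty$.

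**(I)** Its push-forward converges weakly to $P_{\rm obs}$.

**(II)** $P^{n,p}_{\rm init}(A)\to P_{\rm update}(A)$ whenever $Q(A)$ is a $P_{\rm obs}$-continuity set of positive probability.

All of our comments on [2] refer to its arXiv version.

### 1.1. Comparison to related work

The argument for (I) in [2] imports the $L^2$-convergence theorem of Amaral, Allaire, and Willcox [1]. It then reaches weak convergence through almost everywhere convergent subsequences, a squeezing argument at continuity points, and a sub-subsequence principle. The argument for (II) uses the identity $P_{\rm init}(A\mid C_A)=P_{\rm update}(A\mid C_A)$, where $C_A=Q^{-1}(Q(A))$. This identity fails in general: when $Q(A)$ is the whole data space, it says that updating does not change the probability of $A$. We know of no other proof of the theorem.

Our ingredients are classical. Re-weighting on a partition is Jeffrey's rule [4]. The closest analyses are those of Shi et al. [11], who use histogram weights in place of QP weights, and of Prasadan, Estep, and Bingham [8], who derive weak continuity of the solution for smooth models from continuity of conditional expectations along contours. Condition (a) of Theorem 3.3 rests on the latter idea. Moving mass to the nearest point is the standard device of quantization, used for re-weighting in [9]. Our integration by parts is a case of the Hlawka–Zaremba identity [5, Chapter 2]. The hat-function weights in Appendix C are known in one dimension as the Cramér projection [10].

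### 1.2. Contributions

We prove (I) at full strength. A single estimate, Lemma 3.1, replaces both the theorem of [1] and the lemmas on distribution functions in [2].

We do not prove (II) as printed, because it is false. We prove a corrected statement, with no restriction on $Q(A)$, by writing both probabilities as integrals of one function on the data space. We then show that the added condition on the weights is, in the usual non-injective situation, forced by (II) itself. No result of [1] or [2] is used.

### 1.3. Organization

Section 2 describes the method and the counterexample. Section 3 states the results, and Section 4 concludes. Appendices A and B contain the entire proof of the main theorem. Appendix C examines its hypotheses and is not used in that proof.

## 2. Data-Consistent Inversion and Binning

### 2.1. Terminology and notation

Let $Q$ be a measurable map from $(\Lambda,\mathcal B_\Lambda)$ onto a Borel set $\mathcal D$, scaled as in [2] to lie in $[0,1]^d$. We take $P_{\rm obs}([0,1)^d)=1$. This is automatic for a Lebesgue density and is otherwise arranged by enlarging the bounding box.

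Distances in $\mathbb R^d$ are measured in the $\ell^1$-norm $|\cdot|$. The symbols $\|\cdot\|_1$, $\|\cdot\|_2$, and $\langle\cdot,\cdot\rangle$ refer to Lebesgue measure on $[0,1]^d$. With $\preceq$ the component-wise order, put $\chi_q(z)=\mathbb I(q\preceq z)$. The distribution function of a measure $P$ is then $F_P=\int\chi_q\,dP(q)$, and we abbreviate $F_{P_{\rm obs}}$ to $F_{\rm obs}$.

We use the portmanteau theorem [7, Theorem 13.16]. For probability measures on a metric space, weak convergence $P_p\to P$ is equivalent to each of the following:

- $\liminf_p P_p(O)\ge P(O)$ for all open $O$;
- $\int f\,dP_p\to\int f\,dP$ for all bounded Lipschitz $f$;
- $\int f\,dP_p\to\int f\,dP$ for all bounded measurable $f$ that are continuous at $P$-almost every point.

### 2.2. Density-based solutions

Let $P_{\rm pred}=P_{\rm init}\circ Q^{-1}$. We make the predictability assumption of [2] throughout: $r=dP_{\rm obs}/dP_{\rm pred}$ exists and is bounded by a constant $C$. The solution constructed in [3] is
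$$P_{\rm update}(A)=\int_A r\circ Q\,dP_{\rm init}.$$

For $A\in\mathcal B_\Lambda$, let $g_A:\mathcal D\to[0,1]$ be a Radon–Nikodym derivative of $E\mapsto P_{\rm init}(A\cap Q^{-1}(E))$ with respect to $P_{\rm pred}$. Thus $g_A(q)$ is the initial probability of $A$ given $Q=q$, and for bounded measurable $\psi$,
$$\int_A\psi\circ Q\,dP_{\rm init}=\int g_A\,\psi\,dP_{\rm pred}.\tag{2.1}$$

### 2.3. Binning approach

For each $p$, fix a Borel partition $\mathcal C^1,\dots,\mathcal C^p$ of $\mathcal D$ and representative points $c^k\in\mathcal C^k\cap[0,1)^d$. As in [2, Algorithm 3.3], these are chosen before sampling. The QP selects the probability measure
$$\nu_p=\sum_{k=1}^p w_k\delta_{c^k}\quad\text{that minimizes}\quad\|F_{\nu_p}-F_{\rm obs}\|_2^2.\tag{2.2}$$
Our weights are normalized to sum to one. The minimizer is unique because the functions $\chi_{c^k}$ are linearly independent.

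Draw $\lambda^1,\lambda^2,\dots$ independently from $P_{\rm init}$, and let $n_k$ count those of the first $n$ that lie in $Q^{-1}(\mathcal C^k)$. The method returns
$$P^{n,p}_{\rm init}(A)=\sum_{k:\,w_k>0}\frac{w_k}{n_k}\,\#\{i\le n:\lambda^i\in A\cap Q^{-1}(\mathcal C^k)\}.\tag{2.3}$$
For this to be defined, bins of positive weight must have positive predicted probability, which we assume. Almost surely, they are then all occupied for large $n$.

In [2], the push-forward $P^{n,p}_{\rm pred}$ of (2.3) is taken through the classifier that sends $Q^{-1}(\mathcal C^k)$ to $c^k$. Hence $P^{n,p}_{\rm pred}=\nu_p$. Following [2, Lemma 4.6], we read "$n,p\to\infty$" as $\lim_p\lim_n$, taken almost surely. Remark B.1 treats the case in which $n$ is tied to $p$.

We measure the resolution of the bins by
$$e_p=\int\min_k|q-c^k|\,dP_{\rm obs}(q),\qquad h_p=\max_k\operatorname{diam}\mathcal C^k.$$
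Clearly $e_p\le h_p$.

### 2.4. An illustrative counterexample

Let $\Lambda=[0,1]^2$ and $Q(\lambda)=\lambda_1$, and let $P_{\rm init}$ and $P_{\rm obs}$ be uniform. Then $r=1$ and $P_{\rm update}=P_{\rm init}$.

For $p=2m$ with $m=8,16,32,\dots$, divide $[0,1]$ into $m$ equal intervals. Split each into a short bin of length $m^{-2}$ followed by a long bin. For all other $p$, use equal bins. Take midpoints as representatives.

On $[c^k,c^{k+1})$, the function $F_{\nu_p}$ equals $w_1+\dots+w_k$. The best constant approximation to $F_{\rm obs}(z)=z$ there is $(c^k+c^{k+1})/2$. These constants increase and lie in $[0,1]$, so they solve (2.2). Consecutive midpoints are $1/p$ apart, so $w_k=1/p$ for $1<k<p$. For $p=2m$ as above, the short bins therefore have total weight at least $(m-1)/p\ge7/16$, although their total length is $1/m$.

Let $E$ be the union of the short bins over all these $m$. Its length is at most $1/4$. Put
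$$A=(E\times[0,1])\cup([0,1]\times\{0\}).$$
Then $Q(A)=[0,1]$ is a continuity set of probability one. However, for $p=16,32,64,\dots$ and every sample for which (2.3) is defined,
$$P^{n,p}_{\rm init}(A)\ge\tfrac7{16}>\tfrac14\ge P_{\rm update}(A).$$
All bins are intervals, $h_p\to0$, and $\nu_p\to P_{\rm obs}$ weakly. Thus every hypothesis of [2] holds, including its clustering assumption, and (II) fails however the limit is taken.

Restricting (II) to rectangles does not help. Give $P_{\rm init}$ the density $2$ on $(E\times[0,\frac12])\cup(E^c\times(\frac12,1])$ and $0$ elsewhere. Then $P_{\rm pred}$ and the weights are unchanged, and the same inequalities hold almost surely for $A=[0,1]\times[0,\frac12]$.

## 3. Theoretical results

### 3.1. Convergence in the data space

All that we need from the QP is the following estimate.

**Lemma 3.1.** *If $f$ is smooth with compact support in $(-\infty,1)^d$, then*
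$$\Big|\int f\,d\nu_p-\int f\,dP_{\rm obs}\Big|\le\|\partial_1\cdots\partial_df\|_2\,\sqrt{e_p}.$$

*Proof.* See Appendix A. ∎

### 3.2. Convergence of the approximate solutions

The discrete counterpart of $r$ is the step function
$$r_p=\sum_{k:\,w_k>0}\frac{w_k}{P_{\rm pred}(\mathcal C^k)}\,\mathbb I_{\mathcal C^k}.$$
In Section 2.4, a fixed share of the weight sits where $r_p$ is very large. The next assumption excludes this.

**Assumption 3.2** (Uniform integrability). *As $M\to\infty$,*
$$\tau(M):=\limsup_{p\to\infty}\int_{\{r_p>M\}}r_p\,dP_{\rm pred}\longrightarrow0.$$

Our main result is as follows.

**Theorem 3.3.** *Let the predictability assumption hold.*

*(i) If $e_p\to0$, then $P^{n,p}_{\rm pred}\to P_{\rm obs}$ weakly as $n,p\to\infty$.*

*(ii) Let $h_p\to0$ and $A\in\mathcal B_\Lambda$. Then $P^{n,p}_{\rm init}(A)\to P_{\rm update}(A)$ as $n,p\to\infty$ under either of these conditions:*

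- *(a) some version of $g_A$ is continuous at $P_{\rm obs}$-almost every point;*
- *(b) Assumption 3.2 holds.*

*Proof.* See Appendix B. ∎

If $A$ is a union of contours, as every event is when $Q$ is injective, then $g_A=\mathbb I_{Q(A)}$. In that case the continuity hypothesis in (II) gives (a). Under (b), no hypothesis on $A$ is needed.

### 3.3. The hypotheses on the bins

The first proposition shows that part (i) asks for nothing beyond [2].

**Proposition 3.4.** *The condition $e_p\to0$ is necessary for (I). If $P_{\rm obs}$ has a Lebesgue density, it also follows from the clustering assumption [2, Assumption 3.2], namely that $\nu_p$ converges weakly to some $\nu\ll P_{\rm obs}$.*

The second shows that Assumption 3.2 cannot be weakened.

**Proposition 3.5.** *Suppose there is $S\in\mathcal B_\Lambda$ such that $Q(S)$ and $Q(S^c)$ are both $P_{\rm obs}$-continuity sets of probability one. Then (II) implies Assumption 3.2.*

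Such an $S$ cuts almost every contour in two, as the lower half of the square does in Section 2.4. For these models and shrinking bins, Theorem 3.3 therefore proves (II) whenever it is true. The third proposition verifies the assumption for standard bins.

**Proposition 3.6.** *Let $\mathcal D=[0,1]^d$, let $P_{\rm obs}$ have a Lebesgue density, and let $h_p\to0$. Suppose that, for each $p$, the representatives form a Cartesian product of finite subsets of $[0,1)$ and the bins are their Voronoi cells. Then Assumption 3.2 holds, so $P^{n,p}_{\rm init}(A)\to P_{\rm update}(A)$ for every $A\in\mathcal B_\Lambda$.*

This covers regular grids with centered representatives in any dimension. It also covers all shrinking Voronoi bins on an interval, such as K-means bins computed from a separate sample.

*Proofs.* See Appendix C. ∎

## 4. Conclusions

Convergence of the binning method in the data space follows by comparing the optimal weights with nearest-point weights. Convergence in the parameter space then reduces to integrating the single function $g_A$. That step needs some regularity of $g_A$ or some control of the weights, and a condition on $Q(A)$ alone supplies neither. We have not determined whether K-means bins, or grids on irregular domains, satisfy Assumption 3.2 when $d\ge2$. Parts (i) and (ii)(a) of Theorem 3.3 apply to them regardless.

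## Appendix A. Proof of Lemma 3.1

Let $T(q)$ be the representative nearest to $q$, with ties broken by index. The measure $P=P_{\rm obs}\circ T^{-1}$ is feasible in (2.2). If $\chi_a(z)\ne\chi_b(z)$, then some $z_j$ lies between $a_j$ and $b_j$, so $\|\chi_a-\chi_b\|_1\le|a-b|$. By optimality and the bound $|F_P-F_{\rm obs}|\le1$,
$$\|F_{\nu_p}-F_{\rm obs}\|_2^2\le\|F_P-F_{\rm obs}\|_1\le\int\|\chi_{T(q)}-\chi_q\|_1\,dP_{\rm obs}(q)\le e_p.$$

Since $f$ vanishes near the upper faces of the cube, the fundamental theorem of calculus gives $f(q)=(-1)^d\langle\partial_1\cdots\partial_df,\chi_q\rangle$ on the cube. Integrating in $q$,
$$\int f\,d\nu_p-\int f\,dP_{\rm obs}=(-1)^d\langle\partial_1\cdots\partial_df,\;F_{\nu_p}-F_{\rm obs}\rangle.$$
The Cauchy–Schwarz inequality finishes the proof. ∎

## Appendix B. Proof of Theorem 3.3

(i) Let $O\subset\mathbb R^d$ be open. The indicator of $O\cap(-\infty,1)^d$ is an increasing limit of nonnegative smooth functions compactly supported in that set. Applying Lemma 3.1 to each of them gives $\liminf_p\nu_p(O)\ge P_{\rm obs}(O)$. Hence $P^{n,p}_{\rm pred}=\nu_p\to P_{\rm obs}$ weakly.

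(ii) Apply the strong law of large numbers to both counts in (2.3), and use (2.1). This gives, almost surely,
$$\lim_{n\to\infty}P^{n,p}_{\rm init}(A)=\int g_A\,r_p\,dP_{\rm pred},\qquad\text{while}\qquad P_{\rm update}(A)=\int g_A\,r\,dP_{\rm pred}.\tag{B.1}$$

The measures $r_pP_{\rm pred}$ and $\nu_p$ give the same mass to each bin, so their integrals of an $L$-Lipschitz function differ by at most $Lh_p$. By (i), $r_pP_{\rm pred}\to P_{\rm obs}=rP_{\rm pred}$ weakly. Under (a), the conclusion now follows from the portmanteau theorem.

Under (b), take $M\ge C$ and a Lipschitz function $f:\mathcal D\to[0,1]$. We have $\int f\,(r_p-r)\,dP_{\rm pred}\to0$. Also, $|r_p-r|\le M$ where $r_p\le M$, and $|r_p-r|\le r_p$ elsewhere. Since $|g_A-f|\le1$,
$$\limsup_{p\to\infty}\Big|\int g_A\,(r_p-r)\,dP_{\rm pred}\Big|\le M\int|g_A-f|\,dP_{\rm pred}+\tau(M).$$
Lipschitz functions are dense in $L^1(P_{\rm pred})$, and truncating them to $[0,1]$ only improves the approximation of $g_A$. Let $f\to g_A$, and then let $M\to\infty$. ∎

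**Remark B.1.** The algorithm in [2] stops once each bin holds a prescribed number $n_{k,\min}$ of samples, where we need $n_{k,\min}\ge1$ if $w_k>0$. Then $n$ depends only on the bin labels of the samples. Given all the labels, the samples are independent, and each has law $P_{\rm init}$ conditioned on its bin. So $P^{n,p}_{\rm init}(A)$ has conditional mean $\int g_Ar_p\,dP_{\rm pred}$ and conditional variance at most
$$\sum_{k:\,w_k>0}\frac{w_k^2}{4n_k}\le\max_{k:\,w_k>0}\frac{w_k}{4n_{k,\min}}.$$
Part (ii) therefore holds in mean square as $p\to\infty$ whenever this bound tends to zero. If $P_{\rm obs}$ has no atoms, then (i) forces $\max_kw_k\to0$, and one sample per bin is enough.

## Appendix C. Proofs of Propositions 3.4–3.6

**Proof of Proposition 3.4.** Suppose that $\nu_p\to\nu$ weakly, and let $K$ be the support of $\nu$. Every open ball centered in $K$ has positive $\nu_p$-mass for large $p$. Thus each point of $K$ is a limit of representatives of positive weight. By bounded convergence, $e_p\to0$ as soon as $P_{\rm obs}(K)=1$. Taking $\nu=P_{\rm obs}$ proves the first claim.

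For the second claim, $F_\nu$ is continuous, so $F_{\nu_p}\to F_\nu$ pointwise and in $L^1$. Hence $U_p(x)=\langle F_{\nu_p}-F_{\rm obs},\chi_x\rangle$ converges uniformly to the continuous function $U(x)=\langle F_\nu-F_{\rm obs},\chi_x\rangle$. The derivative of the objective (2.2) in $w_k$ is $2U_p(c^k)$, so optimality makes $U_p$ constant on the representatives of positive weight. Therefore $U$ is constant on $K$.

Suppose a function is constant almost everywhere on $K$ and absolutely continuous on almost every line in direction $j$. Then its $j$th partial derivative vanishes almost everywhere on $K$, because a level set on a line has only countably many isolated points. Apply this to $U$ successively in each variable to obtain $F_\nu-F_{\rm obs}=0$ almost everywhere on $K$. Apply it once more in each variable to see that the densities of $\nu$ and $P_{\rm obs}$ agree almost everywhere on $K$. So $P_{\rm obs}(K)=\nu(K)=1$. ∎

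**Proof of Proposition 3.5.** Let $E\subset\mathcal D$ be Borel, and put $A=Q^{-1}(E)$. The images of $A\cup S$ and $A\cup S^c$ are Borel sets whose interiors have observed probability one, so (II) applies to both. Every probability measure satisfies $P(A)=P(A\cup S)+P(A\cup S^c)-1$. By (B.1), it follows that $\int_Er_p\,dP_{\rm pred}\to P_{\rm obs}(E)$.

The Vitali–Hahn–Saks theorem [6, Theorem III.7.2] states that if finite measures $\rho_p\ll P$ converge on every measurable set, then $\sup_p\rho_p(E)\to0$ as $P(E)\to0$. Apply it with $\rho_p=r_pP_{\rm pred}$ and $P=P_{\rm pred}$. Since $P_{\rm pred}(r_p>M)\le1/M$, we obtain $\tau(M)\to0$. ∎

**Proof of Proposition 3.6.** We first solve the QP. In one coordinate, let the nodes be $t_1<\dots<t_m$, and put $t_{m+1}=1$. For $i\le m$, the $i$th hat function equals $1$ at $t_i$ and $0$ at the other $m$ nodes. It is linear between nodes and constant on $[0,t_1]$. Its integral is at most the length of the Voronoi interval of $t_i$.

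Let $\phi_k$ be the product of the hat functions belonging to the coordinates of $c^k$. Then:

- $\|\phi_k\|_1\le\operatorname{vol}(\mathcal C^k)$, and $\phi_k$ is supported within distance $2h_p$ of $c^k$;
- $\sum_k\phi_k\le1$, with equality on $[0,1-h_p]^d$.

Put $v_k=\int\phi_k\,dP_{\rm obs}$ and $\varepsilon_p=1-\sum_kv_k$, so that $0\le\varepsilon_p\to0$. Interpolation by hat functions reproduces each factor of $\langle\chi_q,\chi_{c^l}\rangle=\prod_j(1-\max\{q_j,c^l_j\})$. Hence
$$\langle\chi_q,\chi_{c^l}\rangle=\sum_k\phi_k(q)\,\langle\chi_{c^k},\chi_{c^l}\rangle.$$
Let $c^*$ be the component-wise largest representative, and set $F=\sum_kv_k\chi_{c^k}+\varepsilon_p\chi_{c^*}$. Integrating the last identity against $P_{\rm obs}$ gives
$$\langle F-F_{\rm obs},\chi_{c^l}\rangle=\varepsilon_p\|\chi_{c^*}\|_1\quad\text{for every }l.$$
All partial derivatives of the convex objective thus agree at this feasible point, so it is the minimizer. That is, $w$ equals $v$ with $\varepsilon_p$ added at $c^*$.

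Next, let $f\ge0$ be continuous on the cube, with modulus of continuity $\omega$. The first listed property gives $\int\phi_kf\le\int_{\mathcal C^k}f+\omega(3h_p)\operatorname{vol}(\mathcal C^k)$. Writing $\pi_{\rm obs}$ for the observed density and using $\sum_k\phi_k\le1$, we obtain
$$\eta_p:=\sum_k\big(w_k-P_{\rm obs}(\mathcal C^k)\big)_+\le\varepsilon_p+\omega(3h_p)+2\|\pi_{\rm obs}-f\|_1.$$
Letting $p\to\infty$ and then $f\to\pi_{\rm obs}$ in $L^1$ shows that $\eta_p\to0$.

Finally, on a bin where $r_p>2C$, predictability gives $P_{\rm obs}(\mathcal C^k)<w_k/2$. These bins therefore have total weight at most $2\eta_p$, and so $\tau(2C)=0$. ∎
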